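\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{latexsym}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\emph{Proof:}}{$\Box$\newline}

\newcommand{\ceiling}[1]{\lceil #1\rceil}
\newcommand{\cost}{\mathrm{Time}}
\newcommand{\opt}{\mathrm{OPT}}

\title{On the Limits of Approximation for Gather and Scatter Trees\\
  in Non-Homogeneous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well optimal, non-ordered gather and scatter trees
can be approximated in polynomial time for $p$ one-ported processors
with positive block sizes and non-homogeneous, linear transmission
costs that need not obey the triangle inequality. The answer depends on
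how irregular the operation is. If the blocks have at most $\lambda$
different sizes, for fixed $\lambda$, a factor
$O(p^{\lambda/(\lambda+1)}\log^2p)$ can be achieved, while a factor
$p^{\lambda/(\lambda+1)-\varepsilon}$ is NP-hard for every
$\varepsilon>0$. The best possible exponent is thus $1/2$ for the
regular operations, $2/3$ for two block sizes, and $3/4$ for three. For
unrestricted sizes, a factor $O(p)$ can be achieved and
$p^{1-\varepsilon}$ is NP-hard. Polynomial hardness persists for the
regular operations on undirected graphs with identical links. There, if
the start-up latency is at most the transfer time of one block, the
best possible exponent is $1/4$. All hard instances have symmetric
costs and polynomially bounded parameters.
\end{abstract}

\paragraph{Keywords:}
Gather and scatter operations, Communication trees, Non-homogeneous
networks, Hardness of approximation, Confluent flows.

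\section{Introduction}

In a gather operation, each of $p$ processors delivers a block of data
to a root processor. In a scatter operation, the blocks travel the
other way. Such operations are normally carried out along a tree: to
gather, a processor collects the blocks from its children and passes
them on, together with its own block, in one message. The operation is
\emph{regular} if all blocks have the same size, and \emph{irregular}
otherwise.

Tr\"aff~\cite{Traff19} studied the construction of fastest trees when
sending $x$ units from processor $i$ to processor $j$ takes time
$\alpha_{ij}+\beta_{ij}x$. For one-ported processors he showed that a
fastest \emph{ordered} tree, in which blocks are kept in rank order,
can be found in polynomial time. Without this constraint, he showed
that the problem is NP-hard even if all pairs of processors have the
same costs. Among his open problems is that of finding other ways to
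construct optimal or approximately optimal trees.

That hardness result does not rule out very good approximations. The
reduction is from PARTITION, and on homogeneous networks an adaptive
binomial tree already comes within $\ceiling{\log_2p}$ start-up
latencies of the optimum when the root can be chosen
freely~\cite{Traff17,Traff19}. One might hope for a useful guarantee on
non-homogeneous networks as well, for instance by choosing a good rank
order and then computing the best ordered tree. We show that, unless
$\mathrm{P}=\mathrm{NP}$, every polynomial time construction loses a
polynomial factor, and we determine the exponent.

We measure irregularity by the number $\lambda$ of different block
sizes and by the ratio $\Delta$ of the largest size to the smallest.
Throughout, processors are one-ported, trees are non-ordered, block
sizes are positive, and no triangle inequality is assumed. The results,
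summarized in Table~\ref{tab:results}, are the following.
\begin{itemize}
\item
A tree within a factor
$O(\min\{p,\ \sqrt{p\Delta}\log^2p,\ \lambda
p^{\lambda/(\lambda+1)}\log^2p\})$ of the optimum can be constructed in
deterministic polynomial time, also for asymmetric costs
(Theorems~\ref{thm:linear} and~\ref{thm:upper}).
\item
The exponent cannot be improved for any combination of the two
parameters. For fixed $\lambda$ and $\delta\geq0$, on instances with at
most $\lambda$ sizes and $\Delta\leq p^\delta$, every exponent below
$\min\{\lambda/(\lambda+1),(1+\delta)/2\}$ is NP-hard to achieve
(Theorem~\ref{thm:lower}).
\item
For regular operations with block size $b$ on undirected graphs whose
links all have the same parameters $\alpha\leq\beta b$, a factor
$O(p^{1/4}\log p)$ can be achieved and $p^{1/4-\varepsilon}$ is NP-hard
(Theorems~\ref{thm:graphupper} and~\ref{thm:graphlower}).
\item
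As a by-product, the minimum congestion of a single-sink confluent flow
in an undirected $n$-node network with arbitrary node capacities is
NP-hard to approximate within $n^{1-\varepsilon}$
(Corollary~\ref{cor:confluent}).
\end{itemize}

\begin{table}[t]
\caption{Approximation factors for non-ordered gather and scatter
  trees. The parameters $\lambda\geq1$, $0\leq\delta\leq1$ and
  $\varepsilon>0$ are fixed.}
\label{tab:results}
\begin{center}
\begin{tabular}{llll}
\hline
Network & Block sizes & Polynomial time & NP-hard\\
\hline
Graph, identical links, $\alpha\leq\beta b$ & all equal to $b$ &
$O(p^{1/4}\log p)$ & $p^{1/4-\varepsilon}$\\
Non-homogeneous & all equal & $O(p^{1/2}\log^2p)$ &
$p^{1/2-\varepsilon}$\\
Non-homogeneous & at most $\lambda$ sizes &
$O(p^{\lambda/(\lambda+1)}\log^2p)$ &
$p^{\lambda/(\lambda+1)-\varepsilon}$\\
Non-homogeneous & $\Delta\leq p^\delta$ &
$O(p^{(1+\delta)/2}\log^2p)$ & $p^{(1+\delta)/2-\varepsilon}$\\
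Non-homogeneous & arbitrary & $O(p)$ & $p^{1-\varepsilon}$\\
\hline
\end{tabular}
\end{center}
\end{table}

All lower bounds come from one construction, which uses the fact that
two messages that meet in a tree stay together. A message runs through
a sequence of crossings with smaller messages. If a given formula is
unsatisfiable, it merges with each of them. It is then too large for the
link that the smaller message would have used, so it has to carry that
message along. The more it has grown, the larger are the messages that
it can be forced to pick up in this way. This snowball effect increases
its size by a factor $G$ in only $G\log_2G$ crossings.

\subsection{Related work}

Bhatt et al.~\cite{Bhatt93} schedule gather and scatter operations on
given trees. For the choice of the tree in the linear cost model, we
know of no earlier hardness results beyond the NP-hardness results
of~\cite{Traff19}. Broadcast is much easier to approximate: on
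undirected graphs with identical links, a factor
$O(\log p/\log\log p)$ is possible~\cite{ElkinKortsarz06}.

The closest work concerns \emph{confluent flows}, in which all flow
leaves a node along a single arc. Chen et al.~\cite{Chen07} round
splittable flows to confluent flows under uniform capacities, and we
use their theorem. Shepherd and Vetta~\cite{ShepherdVetta17} prove
polynomial hardness for several confluent flow problems with
non-uniform capacities. For minimizing congestion they obtain the
exponent $1/2-\varepsilon$, for a ``strong'' variant in which a demand
may never use a node of smaller capacity. They use a grid whose
crossings are instances of a two disjoint paths problem, following
Guruswami et al.~\cite{Guruswami03}. We take this way of building a
crossing from these papers. The arrangement of crossings in stages of
growing size is what is new in our reduction. Golin, Khodabande and
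Qin~\cite{Golin17} study confluent flows over time, where data is
pipelined. They prove logarithmic hardness, and construct
length-bounded confluent flows with polylogarithmic losses. Our
Lemma~\ref{lem:forest} is a deterministic result of the latter kind for
uniform capacities.

Our algorithms also use three familiar ideas: overlaying trees built
for different priority classes~\cite{Charikar04}, joining a small set
of centers to the root by shortest paths~\cite{KortsarzPeleg95}, and
derandomized sampling from a linear program~\cite{Raghavan88}.

\section{The Model and the Problems}

We use the one-ported model of~\cite{Traff19}, and state everything for
the gather operation.

\subsection{Communication network model}

There are $p\geq2$ processors, one of which is the root $r$. Processor
$i$ has a block of positive integer size $m_i$, and $m=\sum_im_i$. A
message of $x$ units from $i$ to $j$ occupies both processors for time
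$\alpha_{ij}+\beta_{ij}x$, where $\alpha_{ij},\beta_{ij}\geq0$ are
rational. A processor takes part in one transmission at a time. A
missing link is expressed by $\alpha_{ij}=\infty$, and we assume that
the root can be reached from all processors. The
$(\alpha+x\beta)$-length of a path is the sum of
$\alpha_{ij}+x\beta_{ij}$ over its edges, and its $\beta$-length is the
sum of the $\beta_{ij}$.

\subsection{Trees and completion times}

\begin{definition}
A \emph{gather tree} is a spanning tree directed towards $r$, with an
order on the children of each processor. The \emph{load} of an edge
$(i,j)$ is the total size $x$ of the blocks in the subtree of $i$, and
its \emph{cost} is $c_{ij}=\alpha_{ij}+\beta_{ij}x$. For a processor $j$
with children $i_1,\ldots,i_d$ in that order, $\cost(j)=t_d$, where
\[
t_0=0,\qquad t_k=\max(t_{k-1},\cost(i_k))+c_{i_kj}.
\]
The \emph{completion time} of the tree is $\cost(r)$. The least
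completion time of a gather tree is denoted by $\opt$.
\end{definition}

Unfolding the recursion expresses the completion time as a maximum of
sums of costs of distinct edges. We use the following immediate
consequences of the definition without further reference.
\begin{itemize}
\item
The completion time is at least the total cost of any directed path,
and at least the total cost of the edges into any one processor.
\item
Increasing edge costs by a total of $x$ increases the completion time
by at most $x$.
\item
Suppose that the edges can be executed within time $t$, with each
processor in one transmission at a time and sending only after it has
finished receiving. Then, with the children ordered as in this
schedule, the completion time is at most $t$. In particular, the total
cost of all edges is an upper bound.
\end{itemize}

For a set $S$ of non-root processors, an \emph{$S$-tree} is a tree
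directed towards $r$ that contains $S$ and has all its leaves in $S$. It
need not contain all processors. Its completion time is defined as
above, counting only the blocks of $S$ in the loads. Its
\emph{$\beta$-depth} is the largest $\beta$-length of a path to the
root.

\subsubsection*{Discussion}

Reversing time and the direction of all links turns gather trees into
scatter trees with the same completion time, so all results apply to
both operations.

The model of~\cite{Traff19} also charges $\gamma_im_i$ for a local copy
at the root and at each interior processor, with
$\gamma_i\leq\beta_{ij}$ for all $j$. We set $\gamma_i=0$. Doing all
copies first adds at most $\max_i\gamma_im_i$ to the completion time.
This is itself a lower bound on the optimum with copy costs, because
the root must copy its block and every other processor must send its
block. Copy costs therefore add at most $1$ to our approximation
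factors. In our hard instances, $\gamma_i\leq\min_j\beta_{ij}$ implies
$\gamma_im_i\leq1$, so the lower bounds are not affected either.

If the root may be chosen freely, the algorithms can try each root. The
lower bounds are extended to this case in Section~\ref{sec:graphlower}.

\section{Polynomial Time Constructions}

We build separate trees for groups of blocks of similar size and then
combine them.

\subsection{Combining trees}

\begin{lemma}
\label{lem:overlay}
Let $S_1,\ldots,S_q$ partition the non-root processors. Let $F_c$ be an
$S_c$-tree of $\beta$-depth $D_c$, and let $E_c$ be the total size of
the blocks of $S_1\cup\cdots\cup S_{c-1}$. A gather tree with
completion time at most $\sum_c(\cost(F_c)+E_cD_c)$ can be constructed
in polynomial time.
\end{lemma}
\begin{proof}
The \emph{level} of a processor $v\neq r$ is the largest $c$ with
$v\in F_c$. Give $v$ its outgoing edge from that tree, and call this an
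edge of level $c$. Levels never decrease along a directed path, and the
edges of one level belong to one tree. The result is therefore a
spanning tree directed towards $r$.

Execute the levels one after the other, level $c$ in the order given by
$F_c$. An edge of level $c$ carries no block of $S_{c'}$ for $c'>c$. If
it carries a block of $S_c$, then this block has so far used only edges
of level $c$, so it uses the edge in $F_c$ as well. For a block $i$ of
an earlier group, the edges of level $c$ that it uses form a subpath of
$F_c$, so it adds at most $m_iD_c$ to their total cost. Level $c$ thus
takes time at most $\cost(F_c)+E_cD_c$.
\end{proof}

Let $T_0$ be the maximum, over all processors $i$, of the
$(\alpha+m_i\beta)$-distance from $i$ to $r$. Clearly $T_0\leq\opt$.

\begin{theorem}
\label{thm:linear}
For arbitrary linear costs and block sizes, a gather tree with
completion time at most $4pT_0\leq4p\cdot\opt$ can be constructed in
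polynomial time.
\end{theorem}
\begin{proof}
Group the non-root processors into the non-empty sets
$S_c=\{i:2^c\leq m_i<2^{c+1}\}$. Let $F_c$ consist of the paths from
$S_c$ in a shortest path tree towards $r$ for the lengths
$\alpha+2^c\beta$. These paths have length at most $T_0$. Hence $F_c$
has total cost at most $2|S_c|T_0$, and $D_c\leq T_0/2^c$. A block
$i\in S_c$ contributes at most $m_i\sum_{c'>c}T_0/2^{c'}\leq2T_0$ to
$\sum_{c'}E_{c'}D_{c'}$. Lemma~\ref{lem:overlay} gives the claim.
\end{proof}

\subsection{Small and shallow forests}

Consider a directed graph with $n$ nodes, non-negative arc lengths
$\ell$, and a set of \emph{sinks} without outgoing arcs. Node $v$ has a
supply $d_v\geq0$, and is a \emph{source} if $d_v>0$. A \emph{routing}
divides each supply among paths that end in sinks. The load of a node
is the total amount on the paths that contain it. A \emph{forest
routing} is a forest of trees directed towards sinks that contains all
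sources and has only sources as leaves. We need the following theorem.

\begin{proposition}[Chen et al.~\cite{Chen07}]
\label{prop:chen}
If a directed graph with $k$ sinks has a routing with all node loads at
most $C$, then a forest routing in which each tree has total supply at
most $(1+\ln k)C$ can be found in deterministic polynomial time.
\end{proposition}

The trees found in this way may be deep. To avoid this, we first
restrict the graph to the arcs of a minimum cost flow with doubled
capacities.

\begin{lemma}
\label{lem:forest}
Let all non-zero supplies be at least $1$, with total $W\geq1$. Suppose
that there is a routing with node loads at most $C$ in which, for each
source, the average path length weighted by amount is at most $L$.
Given $C$, a forest routing can be found in polynomial time in which
each tree has supply at most $2(1+\ln n)C$ and each directed path has
length at most $(\ceiling{\log_2W}+2)L$.
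\end{lemma}
\begin{proof}
Delete the nodes that cannot reach a sink. By minimum cost flow, find a
routing $f$ of least total length subject to node loads at most $2C$.
Linear programming duality gives node prices $\mu_u\geq0$ with two
properties. A node with positive price has load exactly $2C$ in $f$.
Each path of $f$ is a shortest path to the set of sinks when the prices
of all its nodes are added to its length. Let $\pi(u)$ be this priced
distance from $u$. Then $\pi(u)=\mu_u$ at sinks, and for each arc
$(u,w)$,
\begin{equation}
\label{eq:potential}
\pi(u)-\mu_u\leq\ell_{uw}+\pi(w),
\end{equation}
with equality on the arcs used by $f$. Apply
Proposition~\ref{prop:chen} to the subgraph of these arcs. This gives
the bound on the supplies, and the forest path from a source $v$ has
length at most $\pi(v)$. It remains to bound $\pi(v)$.

Write $x^+=\max(x,0)$. For $t\geq0$ put
\[
g_t(u)=(\pi(u)-t)^+,\qquad
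\nu_t(u)=g_t(u)-(\pi(u)-\mu_u-t)^+,\qquad
\Phi(t)=\sum_vd_vg_t(v).
\]
We have $\nu_t(u)\geq0$, with equality if $\mu_u=0$, and
$\nu_t(u)=g_t(u)$ at sinks. On an arc $(u,w)$ used by $f$, equality
in~(\ref{eq:potential}) gives $\nu_t(u)\leq g_t(u)-g_t(w)$. The sum of
$\nu_t$ along a path of $f$ from $v$ is therefore at most $g_t(v)$.
Adding over all paths gives
\[
2C\sum_u\nu_t(u)\leq\Phi(t).
\]
On any arc, (\ref{eq:potential}) gives
$\nu_t(u)\geq g_t(u)-g_t(w)-\ell_{uw}$. In the routing assumed by the
lemma, the average sum of $\nu_t$ along the paths from $v$ is therefore
at least $g_t(v)-L$. It is also non-negative, and so is at least
$g_{t+L}(v)$. Hence
\[
\Phi(t+L)\leq C\sum_u\nu_t(u)\leq\Phi(t)/2.
\]
From $\Phi(0)\leq\Phi(L)+WL$ we now get $\Phi(0)\leq2WL$. Thus
$\Phi(kL)\leq L$ for $k=\ceiling{\log_2W}+1$. Since $d_v\geq1$ for each
source, $\pi(v)\leq(k+1)L$.
\end{proof}

\subsection{Blocks of similar size}

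The trees of this section consist of small subtrees attached to a
trunk of links with high bandwidth. Because processors are one-ported,
we must also limit the number of branches of the trunk and the time
that a trunk processor spends receiving from the small subtrees.

\begin{proposition}
\label{prop:group}
Let $S$ be a non-empty set of non-root processors with block sizes in
$[b,Rb]$, where $R\leq p$. Given $\tau\geq\opt$, an $S$-tree with
completion time $O(\tau\sqrt{pR}\log^2p)$ and $\beta$-depth
$O(\tau\log p/b)$ can be constructed in polynomial time.
\end{proposition}
\begin{proof}
Change the unit of data so that $b=1$, and put $s=\ceiling{\sqrt{pR}}$.
The blocks of $S$ have sizes in $[1,s]$ and total size $W\leq s^2$. Let
$\ell_{uw}=\alpha_{uw}+\beta_{uw}$ for $u\neq w$, and $\ell_{uu}=0$. Let
$B$ be the set of processors whose $(\alpha+s\beta)$-distance to $r$ is
at most $\tau$.

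Form a directed graph on the processors with the arc lengths $\ell$,
and give each $v\in S$ the supply $m_v$. For each $z\in B$, add $p$
sinks $(z,1),\ldots,(z,p)$. Add an arc of length $\ell_{uz}$ from
processor $u$ to the sink $(z,t)$ whenever $\ell_{uz}\leq\tau/t$; this
includes $u=z$. The graph has $n\leq p+p^2$ nodes.

\emph{Step 1: A linear program.}
For each $z\in B$ there is a variable $y_z\geq0$. For each $v\in S$ and
$z\in B$ there is an arc flow $f^{vz}$ of value $m_vx_{vz}\geq0$ from
$v$ to the sinks of $z$. Let $\omega_{uz}$ be the total load of node
$u$, which may be a sink, under the flows $f^{vz}$ for $v\in S$. With
$Y=s+1$, the constraints are
\[
\sum_zy_z=Y,\qquad \sum_zx_{vz}=1,\qquad x_{vz}\leq y_z,
\]
\[
\sum_e\ell_ef^{vz}_e\leq\tau m_vx_{vz},\qquad
\omega_{uz}\leq sy_z,\qquad \sum_z\omega_{uz}\leq s.
\]

To see that they are feasible, move the blocks of $S$ upwards through
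an optimal gather tree. A non-root processor passes on the blocks it
holds if their total size is less than $s$. Otherwise it is
\emph{marked} and keeps them. The root is also marked. There are at most
$W/s+1\leq Y$ marked processors. All edges on the path from a marked
processor to $r$ have load at least $s$ in the optimal tree, so marked
processors lie in $B$.

The children $u$ that pass blocks to a marked processor $z$ have load
at least $1$ in the optimal tree, so their lengths $\ell_{uz}$ sum to
at most $\tau$. The $t$th largest of these lengths is thus at most
$\tau/t$, and we send the blocks from that child to the sink $(z,t)$.
If $z\in S$, its own block goes to the unused sink $(z,p)$. All node
loads are at most $s$. Each block follows part of its path in the
optimal tree, which has $\ell$-length at most $\tau$. Taking $y_z=1$ for
marked $z$ and $y_z=0$ otherwise, and then raising $y_r$ until the sum
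is $Y$, gives a feasible solution.

\emph{Step 2: Selecting few centers.}
Compute a feasible solution. For $y_z>0$, the numbers
$\xi_{vz}=x_{vz}/y_z$ and $\zeta_{uz}=\omega_{uz}/(sy_z)$ lie in
$[0,1]$. If $z$ is drawn with probability $y_z/Y$, the mean of
$\xi_{vz}$ is $1/Y$ and the mean of $\zeta_{uz}$ is at most $1/Y$. Let
$k=\ceiling{4\ln(2n)}$. By averaging, we can choose
$z_1,\ldots,z_{kY}$ one after the other, with repetitions allowed, so
that
\[
\Psi_i=\sum_{v\in S}\prod_{j\leq i}\frac{1-\xi_{vz_j}/2}{1-1/(2Y)}
+\sum_u\prod_{j\leq i}\frac{1+\zeta_{uz_j}}{1+1/Y}
\]
never increases. At the end, each product is at most
$\Psi_0\leq2n\leq e^{k/4}$. Put $X_v=\sum_j\xi_{vz_j}$ and
$U_u=\sum_j\zeta_{uz_j}$. Since $2^{-x}\leq1-x/2$ and $2^x\leq1+x$ on
$[0,1]$,
\[
2^{-X_v}\leq e^{k/4}e^{-k/2},\qquad 2^{U_u}\leq e^{k/4}e^{k}.
\]
With $A=k/(4\ln2)$, this says $X_v\geq A$ and $U_u\leq5A$. Route the
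supply of $v$ by the flow $X_v^{-1}\sum_jf^{vz_j}/y_{z_j}$, and discard
flow cycles. This flow has value $m_v$ and average path length at most
$\tau$. The total load of a node $u$ is at most $sU_u/A\leq5s$. Only
sinks of the set $Z=\{z_1,\ldots,z_{kY}\}$ are used, and
$|Z|=O(s\log p)$.

\emph{Step 3: The tree.}
Delete all other sinks and apply Lemma~\ref{lem:forest}. We obtain a
forest whose trees have supply at most $C'=O(s\log p)$ and whose paths
have length at most $L'=O(\tau\log p)$. Let the \emph{trunk} consist of
the paths from $Z$ in a shortest path tree towards $r$ for the lengths
$\alpha+s\beta$. Processors on the trunk use only their trunk edges.
All other processors of the forest use their forest arcs, where an arc
to $(z,t)$ becomes an edge to $z$. After removing branches without
processors of $S$, this is an $S$-tree of $\beta$-depth at most
$L'+\tau/s$.

The load of a retained forest arc is at most its load in the forest,
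and the latter is at least $1$. Its cost is therefore at most its
length times its load in the forest. We schedule the tree in three
phases.
\begin{enumerate}
\item
Execute the retained forest arcs that do not end in sinks. Different
trees of the forest involve disjoint sets of processors and run
concurrently. Each takes time at most $C'L'$.
\item
Execute the retained arcs that end in sinks. Their senders are not on
the trunk, so different processors $z\in Z$ receive concurrently. Each
takes time at most $\sum_{t=1}^pC'\tau/t=O(C'\tau\log p)$.
\item
Execute the trunk edges one after the other. Their latencies sum to at
most $|Z|\tau$. Each block travels a $\beta$-length of at most $\tau/s$
on the trunk, so the remaining cost is at most $W\tau/s\leq s\tau$.
\end{enumerate}
The total time is $O(s\tau\log^2p)$.
\end{proof}

\begin{theorem}
\label{thm:upper}
For arbitrary linear costs, and blocks of $\lambda$ different sizes
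with ratio $\Delta$ between the largest and the smallest, a gather tree
with completion time
\[
O\left(\min\{\sqrt{p\Delta},\ \lambda p^{\lambda/(\lambda+1)}\}
\log^2p\right)\cdot\opt
\]
can be constructed in deterministic polynomial time.
\end{theorem}
\begin{proof}
If $T_0=0$, Theorem~\ref{thm:linear} gives an optimal tree. Otherwise,
one of the values $\tau=2^iT_0\leq8pT_0$, $i\geq0$, satisfies
$\opt\leq\tau\leq2\opt$. We try them all, skip those for which a linear
program is infeasible, and keep the best tree.

The first bound follows from Proposition~\ref{prop:group} if
$\Delta\leq p$, and from Theorem~\ref{thm:linear} otherwise. For the
second, let $\rho=p^{1/(\lambda+1)}$. Sort the different sizes of the
non-root blocks increasingly, and start a new group whenever a size is
more than $\rho$ times the preceding one. Let $b_c$ be the smallest size
in group $c$. The ratio of sizes within a group is at most
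$R=\rho^{\lambda-1}\leq p$, and $\sqrt{pR}=\rho^\lambda$.
Proposition~\ref{prop:group} gives trees with
$\cost(F_c)=O(\tau\rho^\lambda\log^2p)$ and $D_c=O(\tau\log p/b_c)$. The
earlier groups have total size $E_c\leq pb_c/\rho=\rho^\lambda b_c$.
There are at most $\lambda$ groups, so Lemma~\ref{lem:overlay} completes
the proof.
\end{proof}

\subsection{Graphs with identical links}

A \emph{graph with identical links} is a connected, undirected graph on
the processors whose edges all have the same parameters $\alpha\geq0$
and $\beta>0$. Non-adjacent processors cannot communicate.

\begin{theorem}
\label{thm:graphupper}
For the regular operation with block size $b$ on a graph with identical
links and $\alpha\leq\beta b$, a gather tree with completion time
$O(p^{1/4}\log p)\cdot\opt$ can be constructed in polynomial time.
\end{theorem}
\begin{proof}
Scale so that $b=\beta=1$. An edge with load $x\geq1$ then costs between
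$x$ and $2x$. As before we may assume that $\opt\leq\tau\leq2\opt$. The
root receives $p-1$ blocks, so $\tau\geq p-1$. The loads along a path of
$d$ edges are at least $1,2,\ldots,d$, so an optimal tree has depth at
most $\sqrt{2\tau}$.

Let $s=\ceiling{p^{3/4}/\log_2p}$, and let $B$ be the set of processors
at most $\tau/s$ edges away from $r$. In an optimal tree, the subtree of
a processor outside $B$ has fewer than $s$ processors. Delete $B$ from
the graph, make the remaining processors with a neighbor in $B$ sinks,
and give all remaining processors unit supply. Following the optimal
tree up to the first sink is a routing with loads at most $s$ and paths
of at most $\sqrt{2\tau}$ edges. Lemma~\ref{lem:forest} gives a forest,
empty if $B$ contains all processors, whose trees can be executed
concurrently in time $O(s\sqrt\tau\log^2p)$.

Attach each sink to a neighbor in $B$, and use a breadth-first tree in
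$B$. Each block uses at most $\tau/s+1$ of these edges, so their total
cost is at most $2p(\tau/s+1)$. Since $\tau\geq p-1$, both contributions
are $O(\tau p^{1/4}\log p)$.
\end{proof}

\section{Hardness of Approximation}

We now show that none of the exponents above can be improved. The
reductions are from 3-SAT. Let $\varphi$ be a formula with $q$ variables
and $M$ clauses. After eliminating pure literals, we may assume that
each variable occurs both positively and negatively.

\subsection{A crossing gadget}

The following lemma is a form of the NP-hardness of finding two disjoint
paths when one of them is restricted to a subset of the
edges~\cite{Guruswami03}. Representing a variable by two alternative
paths goes back to~\cite{Even76}. We include the short proof.

The undirected graph $H$ has vertices $c_0,\ldots,c_M$, vertices
$u_0,\ldots,u_q$, and one vertex for each occurrence of a literal. Each
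occurrence in clause $i$ is joined to $c_{i-1}$ and $c_i$ by
\emph{wide} edges. For variable $i$, there are two paths of
\emph{narrow} edges from $u_{i-1}$ to $u_i$. One runs through all
positive occurrences of the variable, and the other through all
negative occurrences. Let $h$ be the number of vertices plus the number
of edges of $H$.

\begin{lemma}
\label{lem:crossing}
If $\varphi$ is satisfiable, then $H$ has a path of wide edges from
$c_0$ to $c_M$ and a path of narrow edges from $u_0$ to $u_q$ that are
vertex disjoint. Otherwise, every path of wide edges from $c_0$ to $c_M$
shares a vertex with every path in $H$ from $u_0$ to $u_q$.
\end{lemma}
\begin{proof}
Given a satisfying assignment, let the wide path use a true occurrence
in each clause, and let the narrow path use the false occurrences of
each variable.

Conversely, a wide path from $c_0$ to $c_M$ contains all $c_i$ and one
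occurrence from each clause. Every wide edge has some $c_i$ as an
endpoint, so a disjoint path from $u_0$ to $u_q$ has only narrow edges.
It thus contains one of the two paths of each variable. Making the
literals on these paths false makes all occurrences on the wide path
true.
\end{proof}

\subsection{The snowball construction}

Let $G=2^J$ with $J\geq1$, and let $w$ be a positive integer. The graph
$\Gamma(G,w)$ contains the root $r$ and a sequence of $JG$ copies of
$H$. The sequence is divided into consecutive \emph{stages}
$j=0,\ldots,J-1$ of $G$ copies each. We add the following.
\begin{itemize}
\item
A \emph{connecting edge} joins $c_M$ of each copy to $c_0$ of the next
copy. The \emph{final edge} joins $c_M$ of the last copy to $r$.
\item
An \emph{exit edge} joins $u_q$ of each copy to $r$.
\item
The \emph{seed} is a set of leaves attached to $c_0$ of the first copy.
Their blocks have total size $Gw$.
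\item
Each copy in stage $j$ has a \emph{parcel}, a set of leaves attached to
its vertex $u_0$. Their blocks have total size $2^jw$.
\end{itemize}
The division of these totals into blocks, and the sizes of the other
blocks, are specified later.

\begin{lemma}
\label{lem:snowball}
Let $\varphi$ be unsatisfiable. In every spanning tree of
$\Gamma(G,w)$ directed towards $r$, either a narrow edge of some stage
$j$ has load at least $2^jGw$, or the final edge has load at least
$G^2w$. If narrow edges and the final edge are replaced by paths, the
same holds with this load on every edge of the corresponding path.
\end{lemma}
\begin{proof}
Suppose that no narrow edge has the stated load. Let $P$ be the tree
path from $c_0$ of the first copy to $r$. We show by induction that $P$
passes through the copies in sequence, and that at $c_0$ of each copy
it carries the seed and all earlier parcels. This is true for the first
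copy.

Suppose that it is true for a copy in stage $j$. From $c_0$ onwards, the
load on $P$ is at least
\[
Gw+G(1+2+\cdots+2^{j-1})w=2^jGw.
\]
Hence $P$ uses no narrow edge of this copy, and cannot reach the exit
edge from within the copy. It cannot return to the preceding copy
either. It therefore follows a path of wide edges to $c_M$ and leaves
the copy there.

The tree path from $u_0$, which carries the parcel, first leaves the
copy at $c_0$, $c_M$ or $u_q$. In each case it meets $P$ within the
copy; for $u_q$ this follows from Lemma~\ref{lem:crossing}. From that
vertex on the two paths coincide, so $P$ carries the parcel out of
$c_M$. This completes the induction. After the last copy, $P$ uses the
final edge with load at least $2^JGw=G^2w$.

A path between original vertices uses a subdivided edge either
completely or not at all, so the same proof covers subdivisions.
\end{proof}

If $\varphi$ is satisfiable, we use the following \emph{canonical tree}.
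In each copy, take the two disjoint paths of Lemma~\ref{lem:crossing},
directed towards $c_M$ and $u_q$. Attach all other vertices of the copy,
including any subdivision vertices, to these paths by a forest within
the copy. Add the edges at the leaves, the connecting edges, the exit
edges and the final edge. The wide paths, the connecting edges and the
final edge form the \emph{spine}. No parcel enters the spine.

We schedule this tree in four phases. First, the leaves of
$\Gamma(G,w)$ send their blocks. Second, all copies concurrently execute
their internal edges that are not on the spine. Third, the spine is
executed. Fourth, the exit edges are executed.

\subsection{Non-homogeneous networks}

The block sizes matter only for the number of processors needed to form
the parcels. Each additional size allows large parcels to be formed
from fewer blocks.

\begin{theorem}
\label{thm:lower}
Fix an integer $\lambda\geq1$ and numbers $\delta\geq0$ and
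$\varepsilon>0$, and let
\[
\theta=\min\left\{\frac{\lambda}{\lambda+1},\frac{1+\delta}{2}\right\}.
\]
It is NP-hard to approximate $\opt$ within a factor
$p^{\theta-\varepsilon}$ on instances with at most $\lambda$ different
block sizes, all in $[1,p^\delta]$. This holds for fully connected
networks with symmetric costs, the same latency for all pairs, and
polynomially bounded integer parameters.
\end{theorem}
\begin{proof}
We may assume that $\varepsilon<\theta$. By decreasing $\delta$ and
$\varepsilon$, we may also assume that $\delta$ is rational and at most
$(\lambda-1)/(\lambda+1)$. Then $\theta=(1+\delta)/2$. Let $N$ be the
least power of two with $N\geq h^{4/\varepsilon}$ for which
\[
\rho=N^{(1-\delta)/2}\quad\mbox{and}\quad D=N^\delta
\]
are powers of two. Then $N$ is polynomial in $h$, and
$D\leq\rho^{\lambda-1}$. Put $G=\rho D=N^\theta$, so that $G\rho=N$.

\emph{Blocks.}
Use $\Gamma(G,1)$ and the sizes $\min(\rho^i,D)$ for
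$i=0,\ldots,\lambda-1$. The root, all vertices of the copies, and $G$
seed leaves have blocks of size $1$. Form a parcel of total size $2^j$
from blocks of the largest available size not exceeding $2^j$.
Consecutive sizes differ by a factor of at most $\rho$, and
$2^j<\rho D$, so this takes fewer than $\rho$ blocks. Finally, attach $N$
further leaves with blocks of size $1$ to $r$. They do not affect
Lemma~\ref{lem:snowball}. We have
\[
N\leq p\leq1+N+G+JG(h+\rho)=O(hN\log N).
\]
In particular, all sizes are at most $D\leq p^\delta$.

\emph{Costs.}
Let $\eta=1/(pm)$. Set $\beta=2^{-j}$ on the narrow edges of stage $j$,
$\beta=1/G$ on the final edge, and $\beta=\eta$ on all other edges of the
graph. For non-adjacent pairs set $\beta=G$. All latencies are $\eta$
(latency $0$ works as well). Multiplying all costs by $pmG$ would make
them polynomially bounded integers.

If $\varphi$ is unsatisfiable, then $\opt\geq G$. Indeed, a tree that
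uses a non-adjacent pair pays at least $G$ for it, and any other tree
has an edge of cost at least $G$ by Lemma~\ref{lem:snowball}.

If $\varphi$ is satisfiable, consider the canonical tree. All latencies
and all transfers with $\beta=\eta$ together cost at most $2$. A copy in
stage $j$ has at most $h$ narrow edges, each with load at most $2^j+h$,
so their transfers take time at most $h(1+h)$. The final edge carries
at most $G+JGh$ units, in time at most $1+Jh$. Since the copies run
concurrently, $\opt=O(h^2\log N)$.

The ratio between the two cases is $\Omega(N^\theta/(h^2\log N))$,
whereas $p^{\theta-\varepsilon}=O(N^{\theta-\varepsilon}h\log N)$. Since
$N^\varepsilon\geq h^4$ and $\log N=O(\log h)$, the ratio exceeds
$p^{\theta-\varepsilon}$ for all sufficiently large $h$.
\end{proof}

Taking $\lambda=1$, or taking $\delta=1$ and $\lambda$ large, gives the
two extreme cases.

\begin{corollary}
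For every $\varepsilon>0$, optimal gather and scatter trees in
non-homogeneous networks are NP-hard to approximate within
$p^{1/2-\varepsilon}$ for the regular operations, and within
$p^{1-\varepsilon}$ for the irregular operations.
\end{corollary}

\subsection{Graphs with identical links}
\label{sec:graphlower}

With identical links, a slow link has to be imitated by a long path.
The processors on this path have blocks of their own, and we must
enlarge the seed and the parcels until these blocks no longer matter.
This leads to the exponent of Theorem~\ref{thm:graphupper}.

\begin{theorem}
\label{thm:graphlower}
For every $\varepsilon>0$, it is NP-hard to approximate $\opt$ within a
factor $p^{1/4-\varepsilon}$ for the regular operation on graphs with
identical links. This holds for unit blocks, $\beta=1$, and any fixed
rational $\alpha\in[0,1]$.
\end{theorem}
\begin{proof}
Assume $\varepsilon<1/4$, and let $G$ be the least power of two with
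$G\geq h^{1/\varepsilon}$. Use $\Gamma(G,G^2)$ with unit blocks
everywhere. Replace each narrow edge of stage $j$ by a path of $G^2/2^j$
edges, and the final edge by a path of $G$ edges. The seed has $G^3$
leaves, and the seed and parcels together have $G^4$. A copy in stage
$j$ has at most $hG^2/2^j$ vertices, so all copies together have at most
$2hG^3$. Thus $p=O(G^4)$.

If $\varphi$ is unsatisfiable, Lemma~\ref{lem:snowball} gives either a
path of $G^2/2^j$ edges with load at least $2^jG^3$, or a path of $G$
edges with load at least $G^4$. In both cases $\opt\geq G^5$.

If $\varphi$ is satisfiable, consider the four phases of the canonical
tree. An edge with load $x$ costs at most $2x$, so the first and the
fourth phase each take time $O(G^4)$. In the second phase, a copy in
stage $j$ executes at most $hG^2/2^j$ edges with loads at most
$2^jG^2+hG^2$, in time $O(h^2G^4)$. The spine has at most $JGh+G$ edges,
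with loads at most $G^3+2hG^3+G$. Altogether,
$\opt=O(h^2G^4\log G)$.

The ratio between the two cases is $\Omega(G/(h^2\log G))$. For large
$h$, this exceeds $p^{1/4-\varepsilon}=O(G^{1-4\varepsilon})$.
\end{proof}

\subsubsection*{Discussion}

Theorems~\ref{thm:lower} and~\ref{thm:graphlower} also hold when the
algorithm chooses the root. Take two copies of the whole graph, identify
their vertices $r$, and assign costs as before. In the satisfiable case,
gathering at $r$ takes at most twice the time bound derived above. In
the unsatisfiable case, consider a tree that uses only edges of the
graph. Wherever its root is, one of the two halves is directed towards
$r$, and Lemma~\ref{lem:snowball} applies to that half.

The theorems apply to all polynomial time methods. In particular, unless
$\mathrm{P}=\mathrm{NP}$, no efficient rule for reranking the processors
allows the dynamic programs of~\cite{Traff19} to guarantee a better
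exponent.

\subsection{A consequence for confluent flows}

In the minimum congestion confluent flow problem, all node demands must
be routed along a tree to a single sink. The aim is to minimize the
largest ratio between the load of a node and its capacity.

\begin{corollary}
\label{cor:confluent}
For every $\varepsilon>0$, minimum congestion confluent flow in
undirected graphs with $n$ nodes and arbitrary node capacities is
NP-hard to approximate within $n^{1-\varepsilon}$, even with $O(n)$ edges
and polynomially bounded demands and capacities.
\end{corollary}
\begin{proof}
Use $\Gamma(G,1)$ with a single leaf for the seed and for each parcel,
and no other demands. Subdivide each narrow edge of stage $j$ by a node
of capacity $2^j$, and the final edge by a node of capacity $G$. All
other nodes have capacity $G^2$, which is the total demand. If $\varphi$
is satisfiable, the canonical tree has congestion at most $1$.
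Otherwise, extend any routing tree to a spanning tree. The proof of
Lemma~\ref{lem:snowball} counts only the seed and the parcels, and so
shows congestion at least $G$. Since $n=O(hG\log G)$, it suffices to take
for $G$ the least power of two that is at least $h^{2/\varepsilon}$.
\end{proof}

In the satisfiable case all capacities are respected. The corollary
therefore also covers the strong variant of~\cite{ShepherdVetta17}, for
which it raises the exponent from $1/2-\varepsilon$ to $1-\varepsilon$.

\section{Concluding remarks}

In one-ported networks with non-homogeneous, linear costs, optimal
ordered trees can be computed exactly~\cite{Traff19}, while optimal
non-ordered trees cannot be approximated within $p^{1-\varepsilon}$ in
polynomial time unless $\mathrm{P}=\mathrm{NP}$. Restricting the blocks
to $\lambda$ sizes lowers the exponent to exactly $\lambda/(\lambda+1)$.
Even equal blocks on a graph with identical, low latency links leave
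the exponent $1/4$. Our algorithms serve to show that these exponents
are tight, and we make no claim about their practical performance.

Some questions remain open.
\begin{itemize}
\item
The hard instances violate the triangle inequality, and force messages
to be stored at intermediate processors. How well can optimal trees be
approximated if both $\alpha$ and $\beta$ are metrics?
\item
What is the right exponent on graphs with identical links when the
blocks are irregular, or when the latency is large?
\item
Does polynomial hardness hold for restricted topologies, such as
subgraphs of meshes and tori?
\end{itemize}

\end{document}
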